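\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\rv}{\rho_{\mathrm{v}}}
\DeclareMathOperator{\diag}{diag}

\title{The Optimal Score-Uniform Contraction Constant of a Sinkhorn Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backpropagation through one cycle of a Sinkhorn layer applies a Markov kernel to the dual gradient. The Dobrushin coefficient of this kernel is the factor by which the gradient is guaranteed to shrink. For a fixed mask and fixed marginals, let $\rho^*$ be the supremum of this coefficient over all scores. Forde's face-lattice dichotomy characterizes when $\rho^*<1$, but gives no value for $\rho^*$ and involves exponentially many faces. We determine the constant. Although the coefficient is not even quasiconvex in the transport plan, we prove that its maximum is always attained at a vertex of the transportation polytope, where it has a closed form. For integer marginals $(a,b)$ it follows that either $\rho^*=1$ or $\rho^*\le 1-1/(a_{\max}b_{\max})$, and this is sharp. We then give a number $\Lambda$, computable in linear time, such that $(1-b_{\max}/T)\Lambda\le\rho^*\le\Lambda$, where $T$ is the total mass. With $n\ge3$ equal column budgets this determines $\rho^*$ up to a factor $1-1/n$, and it shows that every rate below $1-1/n$ requires a hub row forced by the marginals. The factor is optimal unless $\mathrm P=\mathrm{NP}$: it is NP-hard to distinguish $\rho^*=1$ from $\rho^*\le1-(1-\varepsilon)/n$. In particular, deciding the face-lattice condition is strongly coNP-complete.
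\end{abstract}

\section{Introduction}

A Sinkhorn layer turns a matrix of scores into a matrix of weights with prescribed row and column sums \cite{sinkhornknopp,cuturi,sander}. The designer chooses these sums, together with a mask of permitted entries. Training chooses the scores. A guarantee that is meant to hold throughout training should therefore depend on the mask and the marginals only.

Forde \cite{forde} studied such guarantees for the backward pass. Each scaling cycle multiplies the dual gradient by the transpose of a stochastic matrix $M$, which contracts total variation by its Dobrushin coefficient $\tau(M)$. The main theorem of \cite{forde} says that $\tau(M)$ stays bounded away from one over all scores exactly when every face of the transportation polytope satisfies an overlap condition. The proof is by compactness. It does not say how large the worst coefficient is, which plans produce it, or whether it can be estimated without listing faces.

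We answer these three questions. A worst plan can always be taken to have no cycles in its support. If such a plan contracts at all, its support is a tree of one of two shapes. In a tree centered at a column, some pair of walks can meet only in that column, so the contraction is at most that column's share of the mass. In a tree centered at a row, the contraction can be strong. Deciding whether the row-centered shape is forced is easy. Deciding whether any contraction survives otherwise is hard.

\paragraph{Contributions.}
Let $\rho^*$ be the supremum of $\tau(M)$ over all scores.
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{The exact constant (Section~\ref{sec:exact}).} For every mask and all marginals, $\rho^*$ is the maximum of an explicit expression over the vertices of the transportation polytope. This replaces the unspecified constant in the face-lattice dichotomy by the optimal one, and it gives a sharp bound that does not depend on the size of the mask.
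\item \textbf{A linear-time formula (Section~\ref{sec:hubs}).} One ratio of marginals determines $\rho^*$ up to the factor $1-b_{\max}/T$. A forced hub row, which is a sufficient condition in \cite{forde}, is necessary for every rate below $1-b_{\max}/T$. The bounds extend to cycles out of equilibrium.
\item \textbf{Matching hardness (Section~\ref{sec:complexity}).} For equal column budgets, no polynomial-time algorithm improves the factor $1-1/n$ to $1-c/n$ with $c<1$, unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}

\paragraph{Scope.}
We work in the setting of the dichotomy, with one layer, a fixed mask, and arbitrary finite scores. All statements concern the worst case over scores. The examples are exact calculations, and no result relies on numerical experiments.

\paragraph{Relation to prior work.}
The closest work is \cite{forde}. We take from it the problem, the notation, and the idea of minorizing $M$ through a hub whose edges are forced by the marginals. The Hilbert-metric rate of Franklin and Lorenz \cite{franklin} depends on cross-ratios of the input and degenerates for large scores. Knight \cite{knight} expressed the local rate through the spectrum of $M$, and He \cite{he} recently bounded the global iteration count by the spectral gap of the scaled matrix and the size of the scaling factors. These bounds concern a given score matrix. Convergence of the derivatives of the iteration is proved in \cite{pauwels}. We use standard facts on Dobrushin coefficients \cite{dobrushin,seneta} and transportation polytopes \cite{klee,deloera}. Moving around cycles to reach a vertex, as in Lemma~\ref{lem:separated}, is the pipage rounding of Ageev and Sviridenko \cite{ageev}; see also Tardella \cite{tardella}. The sign pattern in Lemma~\ref{lem:cycle} is the one behind negative correlation in dependent rounding \cite{gandhi}. That method handles only some of the functions whose maximum is $\tau(M)$, and the main work here is to handle the others. Our reduction is related in spirit to the NP-completeness of degeneracy testing \cite{ckm}.

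\section{How the Scores Enter the Backward Pass}
\label{sec:setup}

Let $\Omega\subseteq[m]\times[n]$ be a mask with $n\ge2$, and let $\Omega^j=\{i:(i,j)\in\Omega\}$. The row marginals $a$ and column marginals $b$ are positive and have the same total $T$. The polytope $\Pi=\Pi(a,b;\Omega)$ consists of the nonnegative matrices, called plans, that vanish off $\Omega$ and have these marginals. A set used as an argument denotes a sum, as in $a(I)=\sum_{i\in I}a_i$ and $P(i,J)=\sum_{j\in J}P_{ij}$. Table~\ref{tab:notation} collects the notation.

\begin{table}[t]
\centering\small
\caption{\textbf{Notation.}}
\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$a_{\max},\ b_{\max},\ T$ & Largest row marginal, largest column marginal, total mass\\
$G(P)$ & Bipartite graph of the positive entries of a plan $P$\\
$R,\ C$ & Normalized plans $\diag(a)^{-1}P$ and $P\diag(b)^{-1}$\\
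$M=M(P)$ & Column kernel $C^\top R$\\
$\rho^*$ & Supremum of $\tau(M)$ over all finite scores\\
$\rv$ & Maximum of $\tau(M(V))$ over the vertices $V$ of $\Pi$\\
$\Lambda$ & Hub ratio, defined in \eqref{eq:Lambda}\\
\bottomrule
\end{tabular}
\end{table}

\begin{assumption}[Strict feasibility]
\label{ass:feasible}
Some plan in $\Pi$ is positive on all of $\Omega$.
\end{assumption}

We make this assumption throughout. Every finite score matrix $S$ then has a unique Sinkhorn plan $P(S)\in\Pi$, of the form $\exp(S_{ij}+u_i+v_j)$ on $\Omega$. At a fixed point with plan $P$, the Jacobian of one row--column cycle with respect to $v$ is the row-stochastic matrix $M=C^\top R$ \cite[Propositions 1 and 3]{forde}. It satisfies
\begin{equation}
\label{eq:kernel}
M_{\alpha\beta}=\sum_i\frac{P_{i\alpha}P_{i\beta}}{b_\alpha a_i},
\qquad b_\alpha M_{\alpha\beta}=b_\beta M_{\beta\alpha}.
\end{equation}
We use this formula for every $P\in\Pi$. Note that $M_{\alpha\beta}>0$ exactly when $\alpha$ and $\beta$ have a common neighbor in $G(P)$. We then say that they \emph{share a row}. The Dobrushin coefficient
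\begin{equation}
\label{eq:tau}
\tau(M)=\max_{\alpha\ne\beta}\ \max_{J\subseteq[n]}\bigl(M(\alpha,J)-M(\beta,J)\bigr)
=1-\min_{\alpha\ne\beta}\sum_\gamma\min\{M_{\alpha\gamma},M_{\beta\gamma}\}
\end{equation}
is the norm of $M^\top$ on zero-sum vectors with $\|\eta\|_{\TV}=\frac12\|\eta\|_1$.

A plan $P$ that is positive on $\Omega$ is the Sinkhorn plan of $S=\log P$, and such plans are dense in $\Pi$. By continuity,
\begin{equation}
\label{eq:rho}
\rho^*=\rho^*(a,b;\Omega):=\sup_S\tau\bigl(M(P(S))\bigr)=\max_{P\in\Pi}\tau(M(P)).
\end{equation}
The face-lattice dichotomy \cite[Theorem 2]{forde} states that $\rho^*<1$ if and only if the following \emph{face-lattice condition} holds: in the support graph of each nonempty face of $\Pi$, any two columns are at distance at most four.

We need two classical facts \cite{klee,deloera}. A plan $V$ is a vertex of $\Pi$ if and only if $G(V)$ is a forest. Each positive entry $V_{ij}$ of a vertex equals $a(I)-b(J)$, where $I$ and $J$ are the rows and columns in the component of $i$ after the edge $(i,j)$ is deleted. In particular, integer marginals give integer vertices.

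\section{From Faces to the Exact Contraction Constant}
\label{sec:exact}

The proofs for this section are in Appendix~\ref{app:exact}.

\subsection{The Worst Plan Is a Vertex}

\begin{theorem}[Vertex formula for the optimal constant]
\label{thm:vertex}
For every mask and all marginals,
\[
\rho^*=\rv:=\max\{\tau(M(V)):V\text{ is a vertex of }\Pi(a,b;\Omega)\}.
\]
\end{theorem}

This does not follow from convexity. Section~\ref{sec:examples} shows that $P\mapsto\tau(M(P))$ is not quasiconvex, and that the analogous statement for a product of two layers is false.

The proof has the following outline. If $\alpha\in J$ and $\beta\notin J$, the quadratic $M(\alpha,J)-M(\beta,J)$ is convex along every cycle of the support, so its maximum is at a vertex. The difficulty is that the optimal set $J$ in \eqref{eq:tau} may contain both columns, or neither. In a counterexample of minimal support, all cycles must then pass through one column $\beta$, which shares exactly one row with $\alpha$. We reroute as much as possible of the mass of $\beta$ out of that row. Applying the convex case to the rerouted plan restricts the shape of the original support, and on the remaining shapes the optimality conditions are inconsistent.

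\subsection{Closed Form at a Vertex}

Call a vertex $V$ a \emph{star} with center $h$ if row $h$ is adjacent to every column in $G(V)$. Call a column $\gamma$ \emph{central} if it shares a row with every other column.

\begin{proposition}[The coefficient of a forest]
\label{prop:tree}
Let $V$ be a vertex of $\Pi$ and let $M=M(V)$.
\begin{enumerate}[leftmargin=1.5em]
\item If $V$ is a star with center $h$, put $\lambda_j=1-V_{hj}/b_j$. Then
\[
\tau(M)=\max_{\alpha\ne\beta,\ \lambda_\alpha\ge\lambda_\beta}
\Bigl(\lambda_\alpha-(\lambda_\alpha-\lambda_\beta)\frac{V_{h\alpha}}{a_h}\Bigr).
\]
\item If $V$ is not a star but has a central column $\gamma$, let $i(j)$ be the row shared by $j$ and $\gamma$. Then
\[
\tau(M)=1-\min_{j\ne\gamma}\frac{V_{i(j)j}V_{i(j)\gamma}}{b_j\,a_{i(j)}}\ \ge\ 1-\frac{b_\gamma}{T}.
\]
\item In all other cases $\tau(M)=1$.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:vertex} and Proposition~\ref{prop:tree} express $\rho^*$ as a finite maximum of explicit rational expressions in the marginals. They also give a constant for the dichotomy with no factor depending on $m$, $n$ or $|\Omega|$.

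\begin{corollary}[Dichotomy with a sharp constant]
\label{cor:gap}
Let $\Delta$ be the least positive value of $a(I)-b(J)$ over $I\subseteq[m]$ and $J\subseteq[n]$. If every vertex of $\Pi$ has a central column, then
\[
\rho^*\le1-\frac{\Delta^2}{a_{\max}b_{\max}}.
\]
Otherwise $\rho^*=1$. In particular, for integer marginals either $\rho^*=1$ or $\rho^*\le1-1/(a_{\max}b_{\max})$. The last bound is attained for every pair of integers $a_{\max},b_{\max}\ge2$.
\end{corollary}

\section{Forced Hubs and Finite Cycles}
\label{sec:hubs}

There can be exponentially many vertices. We now show that a single ratio gives almost the same information. The proofs are in Appendix~\ref{app:hubs}.

\subsection{A Linear-Time Formula}

The rows other than $h$ can supply at most $a(\Omega^j\setminus\{h\})$ to column $j$. Define the \emph{hub ratio}
\begin{equation}
\label{eq:Lambda}
\Lambda=\min\Bigl\{1,\ \min_{h\in[m]}\Lambda_h\Bigr\},
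\qquad
\Lambda_h=\max_{j\in[n]}\frac{a(\Omega^j\setminus\{h\})}{b_j}.
\end{equation}
Feasibility gives $a(\Omega^j)\ge b_j$, so $\Lambda_h<1$ is possible only when the mask joins $h$ to every column. There are at most $|\Omega|/n$ such rows. Hence $\Lambda$ can be computed with $O(|\Omega|)$ arithmetic operations.

\begin{theorem}[Two-sided hub formula]
\label{thm:hub}
If $n\ge3$, then
\[
\Bigl(1-\frac{b_{\max}}T\Bigr)\Lambda\ \le\ \rho^*\ \le\ \Lambda.
\]
The upper bound also holds for $n=2$.
\end{theorem}

The upper bound is a direct sharpening of the hub estimate in \cite[Corollary 2(2)]{forde}. The lower bound is the main content, since it says that no other arrangement of the mask can do appreciably better.

\begin{corollary}[Strong contraction requires a forced hub]
\label{cor:necessary}
Suppose that $n\ge3$ and $\rho^*<1-b_{\max}/T$. Then some row $h$ satisfies $a(\Omega^j\setminus\{h\})<b_j$ for every column $j$. If each row of the mask has at least $d$ entries, then $a_h>(1-1/d)T$.
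\end{corollary}

For example, with equal column budgets, every mask without a full row has $\rho^*\ge1-1/n$. This holds for any row budgets and however good the expansion of the mask is.

\subsection{Cycles out of Equilibrium}

Let $P^r_t$ and $P^c_t$ be the matrices after the row update and after the column update of cycle $t$. The Jacobian of this cycle is $M_t=\diag(b)^{-1}(P^c_t)^\top\diag(a)^{-1}P^r_t$ \cite[Proposition 1]{forde}. Let $b^t$ be the vector of column sums of $P^r_t$.

\begin{corollary}[Unrolled cycles]
\label{cor:finite}
We have $\tau(M_t)\le\rho^*(a,b^t;\Omega)$, and this is the best bound that depends only on $(a,b^t,\Omega)$. If $b^{t_0}\ge\kappa b$ entrywise for some $\kappa\in(0,1]$, then $\tau(M_t)\le\Lambda/\kappa$ for all $t\ge t_0$.
\end{corollary}

Thus, when $\kappa>\Lambda$, one inspection of the column sums certifies geometric contraction of all later cycles.

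\section{Computational Complexity and Exact Examples}
\label{sec:complexity}

\subsection{Computational Complexity}

When $\Lambda=1$ and the column budgets are equal, Theorem~\ref{thm:hub} places $\rho^*$ in $[1-1/n,1]$. It is NP-hard to tell the two ends of this interval apart.

\begin{theorem}[Optimality of the hub formula]
\label{thm:hard}
Fix $\varepsilon\in(0,1)$. It is NP-hard to distinguish
\[
\rho^*=1\qquad\text{from}\qquad\rho^*\le1-\frac{1-\varepsilon}{n},
\]
even for strictly feasible instances whose column marginals are equal and whose marginals are integers at most $n^2$. Consequently:
\begin{enumerate}[leftmargin=1.5em]
\item Deciding the face-lattice condition is strongly coNP-complete.
\item Unless $\mathrm P=\mathrm{NP}$, there is no constant $c<1$ for which a polynomial-time algorithm returns, on all such instances, a number $r$ with $(1-c/n)r\le\rho^*\le r$.
\end{enumerate}
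\end{theorem}

The proof, in Appendix~\ref{app:hard}, is a reduction from Vertex Cover. Two large rows can split the columns between them without overlap exactly when a given graph has a small cover.

\subsection{Exact Examples}
\label{sec:examples}

\paragraph{The heavy hub.}
The stress test in \cite[Section 5.2]{forde} has rows and columns $0,\dots,5$ and $b_j=1/6$. Row $0$ is full and has $a_0=0.88$. Each row $i\ge1$ has $a_i=0.024$ and meets the columns $i-1,i,i+1$ modulo $6$.

Here $\Lambda=0.432<1$, so every vertex is a star with center $0$. If $k_j$ light rows are attached to column $j$, then $\lambda_j=0.144\,k_j$, where $k_j\le3$ and $\sum_jk_j=5$. The expression in Proposition~\ref{prop:tree}(1) is $\lambda_\alpha-(\lambda_\alpha-\lambda_\beta)(1-\lambda_\alpha)/5.28$. It is at most $0.288$ if $k_\alpha\le2$, and it increases with $k_\beta$. The maximum therefore has $(k_\alpha,k_\beta)=(3,2)$, which is realized by sending rows $1,2,3$ to column $2$ and rows $4,5$ to column $4$. Table~\ref{tab:hub} compares the result with the earlier values.

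\begin{table}[t]
\centering\small
\caption{\textbf{The constant $\rho^*$ for the heavy-hub example.}}
\label{tab:hub}
\begin{tabular}{@{}lcc@{}}
\toprule
Method & Lower bound & Upper bound\\
\midrule
Score sweep and hub bound reported in \cite{forde} & $0.144$ & $0.911$\\
Theorem~\ref{thm:hub} & $0.360$ & $0.432$\\
Theorem~\ref{thm:vertex} and Proposition~\ref{prop:tree} & \multicolumn{2}{c}{$\rho^*=5727/13750\approx0.4165$}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Failure of quasiconvexity.}
Take the full $2\times4$ mask with uniform marginals. Let the first row of $C$ be $\frac12\one^\top+(u,v,-v,-u)$, where $0\le v\le u\le\frac12$. Then $R_{1\cdot}-R_{2\cdot}=(u,v,-v,-u)$ and $M_{\alpha\cdot}-M_{\beta\cdot}=(C_{1\alpha}-C_{1\beta})(R_{1\cdot}-R_{2\cdot})$, so $\tau(M)=2u(u+v)$. This equals $0.36$ at $(u,v)=(0.3,0.3)$ and at $(0.4,0.05)$, but $0.3675$ at their midpoint.

\paragraph{Failure of the vertex formula for two layers.}
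Let $a=(1,1,81)$ and $b=(1,72,10)$, and consider
\[
P_u=\begin{pmatrix}u&0&1-u\\1-u&0&u\\0&72&9\end{pmatrix},\qquad0\le u\le1.
\]
These are all the plans on the support of $P_{1/2}$. Let $B$ be the kernel of a second layer with one row joined to columns $1,2$ and another joined to column $3$. Then $\tau(M(P_u)B)$ is the difference between the largest and smallest entries of the third column of $M(P_u)$. That column is
\[
\bigl(2u(1-u),\ \tfrac19,\ \tfrac1{10}(1+u^2+(1-u)^2)\bigr)^\top.
\]
The coefficient is $1/5$ at both vertices and $7/18$ at $u=1/2$.

\section{Limitations and Conclusion}

\paragraph{Limitations.}
The constant $\rho^*$ describes one cycle under the worst scores. A trained layer may contract faster, and a product of kernels may contract even if each factor has coefficient one. Our results bound products from above by submultiplicativity, but they do not give the optimal constant in the multi-layer theorem of \cite{forde}. The last example shows that this constant need not be attained at vertices.

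\paragraph{Conclusion.}
The optimal constant in the face-lattice dichotomy is attained at a vertex and has a closed form there. The hub ratio determines it in linear time, with relative error at most the largest column's share of the mass. For equal column budgets, that accuracy is the best possible in polynomial time unless $\mathrm P=\mathrm{NP}$.

\appendix

\section{Proofs for Section~\ref{sec:exact}}
\label{app:exact}

A \emph{test} is a triple $(\alpha,\beta,J)$ with $\alpha\ne\beta$ and $J\subseteq[n]$. Its value is the quadratic polynomial
\begin{equation}
\label{eq:g}
g(P)=M(\alpha,J)-M(\beta,J)=\sum_i\frac{P(i,J)}{a_i}\Bigl(\frac{P_{i\alpha}}{b_\alpha}-\frac{P_{i\beta}}{b_\beta}\Bigr).
\end{equation}
The test is \emph{separated} if $\alpha\in J$ and $\beta\notin J$. A \emph{signed cycle} of $G(P)$ is a matrix $D$ whose entries alternate between $+1$ and $-1$ along a cycle of $G(P)$ and vanish elsewhere. The set $\{t:P+tD\in\Pi\}$ is a compact interval with $0$ in its interior. At both endpoints the support is strictly smaller than that of $P$.

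\begin{lemma}[Convexity along cycles]
\label{lem:cycle}
Let $\alpha\in J$ and let $D$ be a signed cycle. The function $t\mapsto g(P+tD)$ is convex in each of the following cases: $\beta\notin J$; the cycle avoids $\beta$; all columns of the cycle lie in $J$.
\end{lemma}

\begin{proof}
The coefficient of $t^2$ is $\sum_ia_i^{-1}D(i,J)(D_{i\alpha}/b_\alpha-D_{i\beta}/b_\beta)$. If a row $i$ has neighbors $j$ and $j'$ on the cycle, then
\[
D_{ij}D(i,J)=\one\{j\in J\}-\one\{j'\in J\}.
\]
So the terms containing $D_{i\alpha}$ are nonnegative. The terms containing $-D_{i\beta}$ are nonnegative in the first case and zero in the other two.
\end{proof}

\begin{lemma}[Separated tests]
\label{lem:separated}
Let $P\in\Pi$. Every separated test has $g(P)\le\rv$. If two columns $j,l$ share no row in $G(P)$, then $\sum_\gamma\min\{M_{j\gamma},M_{l\gamma}\}\ge1-\rv$.
\end{lemma}

\begin{proof}
If $G(P)$ has a cycle, Lemma~\ref{lem:cycle} lets us move to an endpoint of its interval without decreasing $g$. The support shrinks, so after finitely many moves we reach a vertex $V$ with $g(P)\le g(V)\le\rv$. For the second claim take $J=\{\gamma:M_{j\gamma}>M_{l\gamma}\}$. Since $M_{jj}>0$ and $M_{lj}=M_{jl}=0$, the test $(j,l,J)$ is separated. Its value is $1-\sum_\gamma\min\{M_{j\gamma},M_{l\gamma}\}$.
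\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vertex}]
By \eqref{eq:rho} we have $\rho^*\ge\rv$. Suppose that $\rho:=\rho^*>\rv$. Among the plans with $\tau(M(P))=\rho$, fix one with the fewest positive entries, and put $G=G(P)$. Adjacency refers to $G$ unless stated otherwise.

\medskip\noindent\emph{Step 1: the optimal test.}
Choose $\alpha,\beta$ with $\|M_{\alpha\cdot}-M_{\beta\cdot}\|_{\TV}=\rho$, and set
\[
y_i=\frac{C_{i\alpha}-C_{i\beta}}{a_i},
\qquad
\psi_j=\sum_iC_{ij}y_i=\frac{M_{\alpha j}-M_{\beta j}}{b_j}.
\]
Since $\rho>0$, we have $\psi_\alpha-\psi_\beta=\sum_ia_iy_i^2>0$. If $\psi_\alpha\ge0\ge\psi_\beta$, the set $\{j:\psi_j>0\}\cup\{\alpha\}$ gives a separated test of value $\rho$, contrary to Lemma~\ref{lem:separated}. So $\psi_\alpha$ and $\psi_\beta$ have the same strict sign. Exchanging $\alpha$ and $\beta$ negates $\psi$, so we may assume that both are positive. Put
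\[
J=\{j:\psi_j>0\},\qquad U=[n]\setminus J,\qquad x_i=\frac{P(i,J)}{a_i},\qquad\mu=M(\beta,J)=\sum_iC_{i\beta}x_i.
\]
From now on $g$ is the value of the test $(\alpha,\beta,J)$. We have $\alpha,\beta\in J$ and $g(P)=\rho$. Hence $U\ne\emptyset$, $0<\mu<1$, and
\begin{equation}
\label{eq:budget}
M(\alpha,U)+\mu=1-\rho.
\end{equation}
For $l\in U$ the test $(\alpha,l,J)$ is separated, so its value is less than $\rho$. This gives
\begin{equation}
\label{eq:outside}
M(l,J)>\mu\qquad(l\in U).
\end{equation}

\medskip\noindent\emph{Step 2: the shape of the support.}
The plan $P$ maximizes $g$ on $\Pi$, so the derivative of $g$ at $P$ vanishes along every signed cycle of $G$. If $g$ were convex along such a cycle, it would be constant on the corresponding interval, and an endpoint would be a maximizer with smaller support. By Lemma~\ref{lem:cycle}:
\begin{quote}
(F1) Every cycle of $G$ contains $\beta$ and a column of $U$.
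\end{quote}
Every $j\in J$ has $M_{\alpha j}>0$ and so shares a row with $\alpha$. In particular, $\alpha$ and $\beta$ share a row $c$, which is unique by (F1). Let $K$ be the set of rows other than $c$ that are adjacent to $\beta$.
\begin{quote}
(F2) The only neighbor in $J$ of a row $k\in K$ is $\beta$.
\end{quote}
Indeed, $k$ is not adjacent to $\alpha$. If it were adjacent to $j\in J\setminus\{\alpha,\beta\}$, take a row $i$ shared by $j$ and $\alpha$. The walk $j,i,\alpha,c,\beta$ avoids $k$ and contains a path from $j$ to $\beta$. Together with $k$, this path forms a cycle with no column in $U$, contrary to (F1).

By (F2), each $k\in K$ has $x_k=P_{k\beta}/a_k$ and $y_k=-x_k/b_\beta<0$. Since $\psi_\beta>0$, it follows that $y_c>0$.

By (F1), the graph $G-\beta$ is a forest. Let $\mathcal T$ be its component containing $c$, rooted at $c$. The column $\alpha$ is a child of $c$. Every column of $J\setminus\{\alpha,\beta\}$ shares a row with $\alpha$, so it is a child of $c$ or a grandchild of $\alpha$. Therefore the subtrees rooted at the children of $c$ that lie in $U$ contain no column of $J$. Let $U_0$ and $I_0$ be the sets of columns and of rows of these subtrees, and put $U_1=U\setminus U_0$ and $K_1=K\setminus I_0$. By construction:
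\begin{quote}
(F3) All neighbors of $U_0$ lie in $I_0\cup\{c\}$. All neighbors of $I_0$ lie in $U_0\cup\{\beta\}$. The row $c$ has no neighbor in $U_1$.
\end{quote}
In particular, no row meets both $U_0$ and $U_1$, and a row that meets both $\beta$ and $U_1$ lies in $K_1$.

\medskip\noindent\emph{Step 3: rerouting the mass of $\beta$.}
For each $k\in K_1$ that lies in $\mathcal T$, the tree path from $c$ to $k$ and the edges $(k,\beta)$ and $(c,\beta)$ form a cycle. Let $D^k$ be the corresponding signed cycle with $D^k_{c\beta}=-1$. It is $+1$ on $(k,\beta)$ and on path edges from a row to a child column. It is $-1$ on path edges from a column to a child row. Since $k\notin I_0$, the first column on the path lies in $J$.

Choose weights $w_k\ge0$ that maximize $\sum_kw_k$ subject to
\[
P':=P+D\ge0,\qquad D:=\sum_kw_kD^k.
\]
The maximum exists because the constraint at $(c,\beta)$ gives $\sum_kw_k\le P_{c\beta}$. If there is no such $k$, take $D=0$. Then $P'\in\Pi$, and $G':=G(P')$ is a subgraph of $G$. Write $M'=M(P')$.

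Every edge of $\mathcal T$ from a row to a child column remains in $G'$. Also $D(c,U)=0$, so $P'(c,J)=a_cx_c$. By (F2) and \eqref{eq:budget},
\begin{equation}
\label{eq:leak}
M'(\beta,J\setminus\{\beta\})\le\frac{P'_{c\beta}}{b_\beta}\,x_c\le C_{c\beta}x_c\le\mu\le1-\rho.
\end{equation}

We claim that $P'_{c\beta}>0$. Suppose instead that $P'_{c\beta}=0$. Let $f_1(t)$ and $f_2(t)$ be the values of $M(\alpha,U)$ and $M(\beta,J)$ at the plan $P+tD$. Then $g(P+tD)=1-f_1(t)-f_2(t)$, so $f_1'(0)+f_2'(0)=0$ by Step 2.

The coefficient of $t^2$ in $f_1$ is $\sum_iD_{i\alpha}D(i,U)/(a_ib_\alpha)$. The term $i=c$ vanishes. Any other row $i$ adjacent to $\alpha$ is a child of $\alpha$, and its neighbors in $U$ are its children, so $D_{i\alpha}\le0\le D(i,U)$. Thus $f_1$ is concave. By (F2),
\[
f_2(t)=(1-t)C_{c\beta}x_c+\sum_{k\in K}\frac{(P_{k\beta}+tD_{k\beta})^2}{a_kb_\beta}.
\]
Since $D_{k\beta}\ge0$, we get $f_2'(0)\ge-C_{c\beta}x_c\ge-\mu$. Therefore
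\[
M'(\alpha,U)=f_1(1)\le f_1(0)+f_1'(0)\le M(\alpha,U)+\mu=1-\rho.
\]
But $P'_{c\beta}=0$ also gives $M'_{\alpha\beta}=0$ and $M'(\beta,J\setminus\{\beta\})=0$. So the separated test $(\alpha,\beta,J\setminus\{\beta\})$ has value at least $\rho$ at $P'$. This contradicts Lemma~\ref{lem:separated} and proves the claim.

If the whole tree path from $c$ to some $k\in K_1$ remained in $G'$, the claim would allow us to increase $w_k$. Hence:
\begin{quote}
(F4) No row of $K_1$ is connected to $c$ in $G'-\beta$.
\end{quote}

\medskip\noindent\emph{Step 4: consequences of the rerouting.}
We show that if $U_1\ne\emptyset$, then:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $b_\alpha<b_\beta$;
\item every column of $J\setminus\{\beta\}$ is a child of $c$, and every row $r\ne c$ has at most one neighbor in $J$;
\item $\sum_{r\ne c:\ x_r<1}P(r,J\setminus\{\beta\})\le P_{c\beta}$.
\end{enumerate}

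First, some column of $U_1$ shares a row with $\beta$ in $G'$. Otherwise put $X=U_0\cup\{\beta\}$ and take any $l\in U_1$. Then $M'(\beta,U_1)=0$, so $M'(\beta,X)\ge\rho$ by \eqref{eq:leak}, while $M'(l,X)=0$ by (F3). The separated test $(\beta,l,X)$ would contradict Lemma~\ref{lem:separated}.

The shared row lies in $K_1$. By (F4), that column of $U_1$ is not connected to $c$ in $G'-\beta$, whereas $\alpha$ is. So at least two components of $G'-\beta$ contain columns. Given any column $j\ne\beta$, choose a column $l$ in a different component. Then $j$ and $l$ share no row in $G'$, and the distributions $M'_{j\cdot}$ and $M'_{l\cdot}$ can overlap only at $\beta$. Lemma~\ref{lem:separated} gives
\begin{equation}
\label{eq:central}
M'_{j\beta}\ge1-\rv>1-\rho\ge0\qquad(j\ne\beta).
\end{equation}

By \eqref{eq:central} and \eqref{eq:leak}, $M'_{\alpha\beta}>M'_{\beta\alpha}$. Now (i) follows from the second identity in \eqref{eq:kernel}.

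By \eqref{eq:central}, each $j\in J\setminus\{\beta\}$ shares a row with $\beta$. By (F2) this row is $c$, so $j$ is a child of $c$. A row $r\ne c$ adjacent to such a $j$ is a child of $j$, and it is not adjacent to $\beta$ by (F2). Since $r$ has only one parent, (ii) follows.

For (iii), let $r\ne c$ have $x_r<1$ and a neighbor $j\in J\setminus\{\beta\}$. Then $r$ has a child $l\in U$, and $l\in U_1$ because it descends from $j$. By \eqref{eq:central}, $l$ is adjacent in $G'$ to a row of $K_1$. By (F4), some edge of the path $c,j,r,l$ is missing from $G'$. The edges $(c,j)$ and $(r,l)$ remain, so $P'_{rj}=0$. Thus $P(r,J\setminus\{\beta\})=P_{rj}$ is the total weight of the cycles whose tree path has $(r,j)$ as its second edge. Each path has only one second edge, so the sum in (iii) is at most $\sum_kw_k\le P_{c\beta}$.

\medskip\noindent\emph{Step 5: the case $x_c=1$.}
Here $U_0=\emptyset$, so $U_1=U\ne\emptyset$ and Step 4 applies. By \eqref{eq:outside},
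\[
0<\sum_{l\in U}b_l\bigl(M(l,J)-\mu\bigr)=\sum_{i:\,x_i<1}a_i(1-x_i)(x_i-\mu).
\]
For every real $x$ we have $(1-\mu)x(x-\mu)-\mu(1-x)(x-\mu)=(x-\mu)^2\ge0$. Since $0<\mu<1$, it follows that
\[
0<\sum_{i:\,x_i<1}a_ix_i(x_i-\mu)
=\sum_{i:\,x_i<1}P_{i\beta}(x_i-\mu)+\sum_{i:\,x_i<1}P(i,J\setminus\{\beta\})(x_i-\mu).
\]
The sum of $P_{i\beta}(x_i-\mu)$ over all rows is zero, and $x_c=1$. So the first sum on the right is at most $-(1-\mu)P_{c\beta}$. By (iii), the second is at most $(1-\mu)P_{c\beta}$. This is a contradiction.

\medskip\noindent\emph{Step 6: the case $x_c<1$.}
Put $\sigma_i=x_i-b_\beta y_i$. Then
\begin{equation}
\label{eq:sigma}
\sum_iC_{ij}\sigma_i=M(j,J)-b_\beta\psi_j.
\end{equation}
For $j=\beta$ the right side is less than $\mu$. We obtain a contradiction by showing that $\sigma_i>\mu$ for every row $i$ adjacent to $\beta$.

For $j=l\in U$ the right side of \eqref{eq:sigma} exceeds $\mu$, by \eqref{eq:outside} and $\psi_l\le0$. So each $l\in U$ has a neighbor $r(l)$ with $\sigma_{r(l)}>\mu>0$. This row has a neighbor in $J$, since otherwise $x_{r(l)}=y_{r(l)}=0$. By \eqref{eq:g}, the partial derivatives of $g$ at $P$ satisfy
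\begin{equation}
\label{eq:partials}
\frac{\partial g}{\partial P_{ij}}=
\begin{cases}
0,&j\in U,\\
y_i,&j\in J\setminus\{\alpha,\beta\},\\
-\sigma_i/b_\beta,&j=\beta.
\end{cases}
\end{equation}

Let $i$ be adjacent to $\beta$. If $i$ has no neighbor in $U$, then $x_i=1$, so $i\in K$ and $\sigma_i=2>\mu$. Otherwise choose a neighbor $l\in U$ of $i$ and put $r=r(l)$.

Suppose first that $r$ is adjacent to $\beta$. Either $r=i$, or the derivative of $g$ vanishes along the cycle $\beta,i,l,r$. By \eqref{eq:partials}, in both cases $\sigma_i=\sigma_r>\mu$. By (F3), this covers every $l\in U_0$. In particular it covers $i=c$, which has a neighbor in $U_0$ because $x_c<1$. Since $y_c>0$, we conclude that
\[
x_c>\sigma_c>\mu.
\]

Suppose now that $r$ is not adjacent to $\beta$. Then $l\in U_1$, so $i\ne c$ and Step 4 applies. By (ii), $r$ has a unique neighbor $j\in J$, and $j$ is adjacent to $c$. If $j=\alpha$, then $y_r=x_r/b_\alpha$, and $\sigma_r=x_r(1-b_\beta/b_\alpha)<0$ by (i), which is impossible. So $j\notin\{\alpha,\beta\}$ and $y_r=0$. The rows $c,r,i$ are distinct, and the derivative of $g$ vanishes along the cycle $c,j,r,l,i,\beta$. By \eqref{eq:partials},
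\[
y_c-\frac{\sigma_i}{b_\beta}+\frac{\sigma_c}{b_\beta}=0.
\]
Hence $\sigma_i=\sigma_c+b_\beta y_c=x_c>\mu$, as required.

Both cases are impossible, so $\rho^*=\rv$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
(1) Since $G(V)$ has no cycle, every row other than $h$ has exactly one neighbor. Thus $M_{j\cdot}=\lambda_je_j^\top+(1-\lambda_j)R_{h\cdot}$, where $e_j$ is the $j$th unit vector. If $\lambda_\alpha\ge\lambda_\beta$, every coordinate of the zero-sum vector $M_{\alpha\cdot}-M_{\beta\cdot}$ other than $\alpha$ is nonpositive. Its total-variation norm is therefore its $\alpha$ coordinate, which is the stated expression.

(2) The row $i(j)$ is unique because $G(V)$ is a forest, so the displayed fraction is $M_{j\gamma}$. Let $j_0\ne\gamma$ minimize it. By \eqref{eq:kernel}, $\sum_j(b_j/T)M_{j\gamma}=b_\gamma/T$. By the Cauchy--Schwarz inequality, $M_{\gamma\gamma}=b_\gamma^{-1}\sum_iV_{i\gamma}^2/a_i\ge b_\gamma/T$. Hence
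\[
M_{j_0\gamma}\le b_\gamma/T\le M_{\gamma\gamma}.
\]
So every row of $M$ puts mass at least $M_{j_0\gamma}$ on $\gamma$, and $\tau(M)\le1-M_{j_0\gamma}$. Since $V$ is not a star, some column $l\ne\gamma$ has $i(l)\ne i(j_0)$. Then $j_0$ and $l$ lie in different components of $G(V)-\gamma$. Their rows of $M$ overlap only at $\gamma$, which gives equality.

(3) We show that $\tau(M)<1$ implies the existence of a central column. By \eqref{eq:tau}, any two columns are at distance at most four in $G(V)$. If all these distances are two, every column is central. Otherwise take columns $\alpha,\beta$ at distance four, and let $\gamma$ be the midpoint of their path. For any column $j\ne\gamma$, the path from $j$ to at least one of $\alpha,\beta$ passes through $\gamma$. So $j$ is at distance at most two from $\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Every column of a star is central. So a vertex with no central column falls under Proposition~\ref{prop:tree}(3) and gives $\rho^*=1$.

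Suppose that every vertex has a central column. All positive entries of a vertex are at least $\Delta$, and $\Delta\le a_{\max}$. In case (1) of Proposition~\ref{prop:tree},
\[
1-\tau(M)\ge1-\max_j\lambda_j\ge\Delta/b_{\max}\ge\Delta^2/(a_{\max}b_{\max}).
\]
In case (2), the formula gives the last bound directly. Theorem~\ref{thm:vertex} extends it to all plans. For integer marginals, $\Delta\ge1$.

For sharpness, fix integers $A,B\ge2$. Start with a path $\alpha,i,\gamma,k,\beta$ in which $i$ and $k$ are rows. Attach $A-2$ leaf columns to $i$ and $B-1$ leaf rows to $\alpha$. Take this tree as the mask and its degrees as the marginals. The only plan has all its entries on the mask equal to one, and $(a_{\max},b_{\max})=(A,B)$. Proposition~\ref{prop:tree}(2) gives $1-\rho^*=M_{\alpha\gamma}=1/(AB)$.
\end{proof}

\section{Proofs for Section~\ref{sec:hubs}}
\label{app:hubs}

\begin{proof}[Proof of Theorem~\ref{thm:hub}]
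The upper bound is trivial if $\Lambda=1$. Otherwise choose $h$ with $\Lambda_h=\Lambda$. Every plan has $P_{hj}\ge b_j-a(\Omega^j\setminus\{h\})\ge(1-\Lambda)b_j$. Hence $M_{j\cdot}\ge(1-\Lambda)R_{h\cdot}$ for all $j$, and $\tau(M)\le\Lambda$ by \eqref{eq:tau}.

For the lower bound, suppose first that some vertex is not a star. Then Proposition~\ref{prop:tree} gives $\rho^*\ge1-b_{\max}/T$, which suffices because $\Lambda\le1$.

Now suppose that all vertices are stars. Let $h$ be the center of one of them, and let $\alpha$ attain the maximum defining $\Lambda_h$. Among the stars with center $h$, choose $V$ with $V_{h\alpha}$ minimal. Every row other than $h$ has a single neighbor in $G(V)$. We claim that this neighbor is $\alpha$ for every $i\in\Omega^\alpha\setminus\{h\}$.

If it were $j\ne\alpha$, put $t=\min\{a_i,V_{h\alpha}\}$. Add $t$ to the entries $(i,\alpha)$ and $(h,j)$, and subtract $t$ from $(i,j)$ and $(h,\alpha)$. This adds one edge to a tree and removes at least one edge of the resulting cycle, so the new plan is a vertex. If $t<V_{h\alpha}$, it is a star with center $h$, contrary to minimality. If $t=V_{h\alpha}$, row $h$ misses $\alpha$ and every other row has at most two neighbors. Since $n\ge3$, the new vertex is not a star. Both cases are impossible, which proves the claim.

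Thus $\lambda_\alpha=\Lambda_h$, while $\lambda_j\le a(\Omega^j\setminus\{h\})/b_j\le\Lambda_h$ for all $j$. It follows that
\[
\frac{V_{h\alpha}}{a_h}=\frac{(1-\lambda_\alpha)b_\alpha}{\sum_j(1-\lambda_j)b_j}\le\frac{b_\alpha}{T}.
\]
By Proposition~\ref{prop:tree}(1), $\rho^*\ge\lambda_\alpha(1-V_{h\alpha}/a_h)\ge\Lambda(1-b_{\max}/T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:necessary}]
Theorem~\ref{thm:hub} gives $\Lambda<1$, so $\Lambda_h<1$ for some $h$. Summing the inequalities $a(\Omega^j\setminus\{h\})<b_j$ over $j$ gives $d(T-a_h)<T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
The column update satisfies $P^c_t\diag(b)^{-1}=P^r_t\diag(b^t)^{-1}$. So $M_t$ is the kernel \eqref{eq:kernel} of the plan $P^r_t\in\Pi(a,b^t;\Omega)$, which is positive on $\Omega$. This proves the first bound. Conversely, any plan $P\in\Pi(a,b^t;\Omega)$ that is positive on $\Omega$ is the result of the row update for $S=\log P$ and input potential $v=0$. So the bound is optimal.

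If $b^t\ge\kappa b$, then $P^c_t\le P^r_t/\kappa$, and the row sums of $P^c_t$ are at most $a/\kappa$. Hence $P^r_{t+1}\ge\kappa P^c_t$ and $b^{t+1}\ge\kappa b$. By induction, the hub ratio of $(a,b^t,\Omega)$ is at most $\Lambda/\kappa$ for all $t\ge t_0$. Now apply the upper bound of Theorem~\ref{thm:hub}.
\end{proof}

\section{Proofs for Section~\ref{sec:complexity}}
\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $H$ be a graph with $\nu$ nodes and $q\ge1$ edges, and let $1\le s\le\nu-1$. It is NP-complete to decide whether some set of $s$ nodes meets every edge \cite{karp}. We call such a set a cover. Put
\[
W=\lceil2/\varepsilon\rceil q,\qquad N=(\nu-s+1)W,\qquad n=\nu+1+N.
\]
The columns are the nodes of $H$, one column $\beta$, and $N$ padding columns. Each has marginal $W$. The rows are as follows.
\begin{itemize}[leftmargin=1.5em]
\item Each edge of $H$ gives a row of marginal $1$, joined to its two endpoints.
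\item A row $k$ with $a_k=(\nu-s+1)W=N$ is joined to $\beta$ and to all nodes.
\item A row $h$ with $a_h=(N+s)W-q$ is joined to all padding columns and to all nodes.
\end{itemize}
Both totals equal $nW\le n^2$, the instance has polynomial size, and $Wa_k\le a_h\le nW$. Column $\beta$ is supplied by $k$ alone, and the padding columns by $h$ alone. So every plan satisfies
\begin{equation}
\label{eq:loads}
\sum_vP_{kv}=(\nu-s)W,\qquad\sum_vP_{hv}=sW-q,
\end{equation}
where $v$ ranges over the nodes. To get a plan that is positive on the mask, split each edge row equally between its endpoints. Each node then has positive remaining demand, since $q<W$. Divide it between $k$ and $h$ in the ratio of the two totals in \eqref{eq:loads}.

Suppose that $H$ has a cover $X$ of size $s$. Assign each edge row to an endpoint in $X$. Let $h$ supply the remaining demand $sW-q$ of $X$, and let $k$ supply all other nodes. In this plan $R_{h\cdot}$ and $R_{k\cdot}$ have disjoint supports. They are the rows of $M$ indexed by a padding column and by $\beta$. Hence $\rho^*=1$.

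Suppose that $H$ has no such cover. Let $V$ be any vertex of $\Pi$, which has integer entries, and let $X$ be the set of nodes $v$ with $V_{kv}=0$. By \eqref{eq:loads}, $|X|\le s$. If $|X|=s$, then $k$ fills every node outside $X$. Every edge row then sends its mass into $X$, so $X$ is a cover. Therefore $|X|\le s-1$, and \eqref{eq:loads} gives
\[
\sum_{v\notin X}V_{hv}\ge W-q.
\]
For each node $v\notin X$ we have $R_{kv}\ge1/a_k\ge W/a_h\ge R_{hv}$. Every column $j$ receives at most $q$ from the edge rows, so $C_{hj}+C_{kj}\ge1-q/W$. It follows that $M_{jv}\ge(1-q/W)R_{hv}$ for every column $j$ and every node $v\notin X$. By \eqref{eq:tau},
\[
1-\tau(M(V))\ge\Bigl(1-\frac qW\Bigr)\frac{W-q}{a_h}\ge\frac{(1-\varepsilon/2)^2}{n}\ge\frac{1-\varepsilon}{n}.
\]
Theorem~\ref{thm:vertex} now gives $\rho^*\le1-(1-\varepsilon)/n$. This proves the main assertion.

For (1), recall that the face-lattice condition fails exactly when $\rho^*=1$. By Corollary~\ref{cor:gap}, a vertex with no central column certifies failure. Such a certificate has polynomial size and can be checked in polynomial time. So the condition is in coNP, and the reduction proves hardness for polynomially bounded integer marginals.

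For (2), choose $\varepsilon$ with $c<1-\varepsilon$. The algorithm would return $r\ge1$ when $\rho^*=1$, and $r<1$ when $\rho^*\le1-(1-\varepsilon)/n$.
\end{proof}

\end{document}
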